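# The price of coherence in valid inference about regression sub-models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inferential model (IM) for linear regression gives every sub-model a plausibility that is calibrated and increases with the sub-model. We determine how much power these two requirements leave. We assume a well-conditioned design whose residual degrees of freedom are at least proportional to the number $p$ of predictors, and we measure power in the worst case over labels, signs and included coefficients. For every sub-model size $s$ and every vector of omitted coefficients, an explicit Orlicz norm decides, up to a constant factor, whether the sub-model can be refuted. The lower bound covers all valid IMs and all closed testing procedures, and one predictive random set attains it. For $s\le p/2$, the optimal squared detection radius has order $(s+\sqrt p)/\log(e+s^2/p)$, while that of the hyper-cube proposed by Martin, Xu, Zhang and Liu has order $p/\log p$. For orthogonal designs and $s\le p/2$ we obtain sharp constants. Sparse omissions have a detection boundary that moves from the higher criticism boundary to the Bonferroni boundary as $s$ grows. Against arbitrary omissions, when $s=o(p)$ and $\log s\sim\log p$, the optimal squared radius is asymptotically $4/5$ of the best that a single predictive random set achieves.

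## 1 Introduction

### 1.1 Background

An analyst with $p$ candidate predictors wants to know which subsets of them the data can rule out. Martin, Xu, Zhang and Liu (2014), henceforth MXZL, address this within the IM framework of Martin and Liu (2013). They predict the studentized estimation error with a random hyper-cube and obtain a valid plausibility for each assertion that the true model lies in a set $J$. They also argue that the hyper-cube is optimal. We ask how far its efficiency can be improved, by another predictive random set or by any valid method.

A plausibility increases with $J$, which is coherence in the sense of Gabriel (1969). The question therefore also concerns closed testing (Marcus et al., 1976). Goeman et al. (2021) show that admissible simultaneous inference must use closed testing, and Dobriban (2020) closes the higher criticism test. Tian et al. (2021) introduce a data-dependent measure of what closure costs a given local test. Zheng et al. (2019) study detectability for likelihood ratio confidence sets of models, and Raner (2026) studies IM efficiency through the volume of plausibility regions. These works do not give a limit on the power of all coherent methods against a sub-model.

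The empty sub-model is the classical signal detection problem (Ingster, 1997; Donoho and Jin, 2004; Arias-Castro et al., 2011). There the maximum test is known to be weak against dense signals (see Kock and Preinerstorfer, 2021).

The closest earlier work is Carpentier and Verzelen (2019). They find minimax rates, up to constants, for testing whether a normal mean vector has at most $s$ non-zero entries, and those rates reappear below. Their lower bound implies that *some* sub-model of size $s$, possibly depending on the data, survives. Ours shows that a sub-model specified in advance survives. It also applies to each vector of omitted coefficients separately, and in Section 4 it gives exact constants.

### 1.2 The cost of coherence: an illustration

Here is the informal idea. Take an orthogonal design and a sub-model $J$ of size $s\gg\sqrt p$. Suppose that the $t$-statistics outside $J$ are over-dispersed, with a sum of squares that exceeds its null mean by much more than $\sqrt p$. An $F$-test rejects $J$.

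A coherent method must consider another explanation. The true model could be a subset of $J$, with the rest of $J$ filled by null variables whose statistics happen to be small. Removing those variables leaves the remaining nulls over-dispersed. A valid and coherent method must protect every superset of the true model, including one chosen in this way.

This explanation uses up the $s$ places in $J$ in two ways. Some places hold the selected nulls. Others hold real signals, which conceal that the selected nulls are too concentrated. A single predictive random set ignores the statistics inside $J$, so it can exploit only the first expense. In the regime of the abstract's last statement, the second expense is one quarter of the first. That is the source of the factor $4/5$.

### 1.3 Main contributions

The first contribution concerns well-conditioned designs with enough residual degrees of freedom. Theorem 1 describes, up to a constant factor, the omitted coefficient vectors that can be detected, and shows that one predictive random set detects them all. Corollary 1 gives the order of the hyper-cube's loss for each $s\le p/2$. In signal amplitude, this loss is $p^{1/4}/\sqrt{\log p}$ when $s\le\sqrt p$, and it is bounded when $s\asymp p$.

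The second contribution is a sharp theory for orthogonal designs and $s\le p/2$. Theorem 2 gives the detection boundary for sparse omissions over all methods. Theorem 3 gives the exact minimax constant for predictive random sets when $s\ge p^{1/2+c}$, and constructs a valid IM that beats all of them. It also shows that this IM is asymptotically minimax among all methods when $\log s\sim\log p$.

### 1.4 Outline of the paper

Section 2 defines the methods and the efficiency criterion. Section 3 treats well-conditioned designs, and Section 4 treats orthogonal ones. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 IMs for model assertions

### 2.1 Association

Consider Gaussian linear regression with an intercept, $n$ observations and a fixed full-rank design. Divide each coefficient by the standard deviation that its least-squares estimator has at unit noise level. The sufficient statistics for the rescaled coefficients $\theta$ and the noise level $\sigma$ satisfy
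$$\hat\theta=\theta+\sigma Z,\qquad \hat\sigma=\sigma V .$$
Here $Z\sim\mathsf N_p(0,L)$ for a known correlation matrix $L$. Independently, $\nu V^2\sim\chi^2_\nu$ with $\nu=n-p-1$. Put $U=Z/V$ and $T=\hat\theta/\hat\sigma$.

**Definition 1.** A design is *$\Lambda$-regular* if $\Lambda^{-1}I\preceq L\preceq\Lambda I$ and $\nu\ge p/\Lambda$. It is *orthogonal* if, in addition, $L=I$.

Throughout, $\Lambda\ge1$ and $\alpha,\varepsilon\in(0,1/5)$ are fixed.

### 2.2 Validity and coherence

For $J\subseteq\{1,\dots,p\}$, let $C_J=\{\theta:\theta_{J^c}=0\}$. An IM *refutes* $C_J$ when $\mathsf{pl}_Y(C_J)\le\alpha$. Validity bounds by $\alpha$ the probability of refuting the smallest true $C_J$. Since plausibility increases with $J$, it follows that
$$\mathsf P_{\theta,\sigma}\{\text{some true } C_J \text{ is refuted}\}\le\alpha\quad\text{for all }(\theta,\sigma).\tag{1}$$

**Definition 2.** A *method* is any rule, possibly randomized, that refutes some of the $C_J$ and satisfies (1).

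Every valid IM is a method, and so is every closed testing procedure.

### 2.3 Predictive random sets

A data-independent predictive random set $\mathcal S$ for $U$ gives
$$\mathsf{pl}_Y(C_J)=\mathsf P_{\mathcal S}\{u_{J^c}=T_{J^c}\text{ for some }u\in\mathcal S\}.$$
We call a method of this form *single-set*. Its decision about $C_J$ depends only on $T_{J^c}$. MXZL use $\mathcal S=\{u:\|u\|_\infty\le\|U\|_\infty\}$.

Our set is built from a version of higher criticism (Donoho and Jin, 2004). Let $q(t)=\mathsf P\{|\mathsf N(0,1)|>t\}$ and $N_t(u)=\#\{j:|u_j|>t\}$, and define
$$h(u)=\sup_{t\in\{1,2,\dots\}}\frac{N_t(u)-pq(t)}{t\sqrt{pq(t)}},\qquad \mathcal S_{\rm hc}=\{u:h(u)\le h(U)\}.$$
Write $T^J$ for $T$ with the coordinates in $J$ set to zero. Since $h$ increases in each $|u_j|$,
$$\mathsf{pl}_Y(C_J)=\mathsf P_U\{h(U)\ge h(T^J)\}.$$
If $C_J$ is true, then $h(T^J)$ is stochastically no larger than $h(U)$. So this IM is valid for every design and sample size.

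### 2.4 Efficiency

Fix $0\le s<p$ and put $k=p-s$. For $v\in\mathbb R^k$, the power of a method is
$$\mathrm{pow}(v)=\inf\mathsf P_{\theta,\sigma}\{C_J\text{ is refuted}\}.$$
The infimum is over all $J$ of size $s$ and all $(\theta,\sigma)$ for which $\theta_{J^c}/\sigma$ is a signed permutation of $v$. Signed permutations are the symmetries used by MXZL. The included coefficients $\theta_J$ are unrestricted.

The *radius* of a method is the infimum of the $\rho$ such that $\mathrm{pow}(v)\ge1-\varepsilon$ whenever $\|v\|_2\ge\rho$. Let $\rho_{\rm cube}$ be the radius of the hyper-cube. Let $\rho_{\rm set}$ and $\rho_{\rm all}$ be the infima of the radius over single-set methods and over all methods.

## 3 Optimality up to constants

### 3.1 Arbitrary omitted coefficients

Set
$$b=s+\sqrt p,\qquad \ell=\log(eb^2/p),\qquad \psi(x)=e^{x^2}\cosh(\sqrt\ell\,x)-1,$$
and define the Orlicz norm
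$$\|v\|_\psi=\inf\Big\{\lambda>0:\sum_j\psi(v_j/\lambda)\le b\Big\}.$$

**Theorem 1.** *There are positive constants $c,C,p_0$, depending only on $(\alpha,\varepsilon,\Lambda)$, with the following property. Let $p\ge p_0$, let the design be $\Lambda$-regular, and let $0\le s<p$ and $v\in\mathbb R^k$.*

*(a) If $\|v\|_\psi\le c$, then every method has $\mathrm{pow}(v)\le\alpha+\varepsilon$.*

*(b) If $\|v\|_\psi\ge C$, then $\mathcal S_{\rm hc}$ has $\mathrm{pow}(v)\ge1-\varepsilon$.*

*Proof.* See Appendices A.2 and A.4. ∎

The method in (a) may be designed for the given $s$ and $v$, whereas $\mathcal S_{\rm hc}$ uses neither. Thus whatever any method detects with power above $\alpha+\varepsilon$, this one set detects with power $1-\varepsilon$ once the signal is multiplied by a constant.

For an example, let $v$ have $m$ non-zero entries, all of size $\mu$, and put $x=\log(1+b/m)$. The critical $\mu^2$ has order $x/\ell$ for $x\le1$, order $x^2/\ell$ for $1\le x\le\ell$, and order $x$ for $x\ge\ell$. These agree with the regimes that Carpentier and Verzelen (2019) found in their problem.

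### 3.2 Efficiency of the hyper-cube

**Corollary 1.** *For $\Lambda$-regular designs, large $p$ and $s\le p/2$,*
$$\rho_{\rm all}^2\asymp\rho_{\rm set}^2\asymp\frac{s+\sqrt p}{\log(e+s^2/p)},\qquad\rho_{\rm cube}^2\asymp\frac p{\log p}.$$

*Proof.* See Appendix A.5. ∎

Separate $F$-tests, which are valid but not coherent, have squared radius of order $\sqrt p$ here. So coherence costs only a constant factor up to $s\asymp\sqrt p$, and an unbounded factor beyond.

The set $\mathcal S_{\rm hc}$ is invariant under signed permutations, so it is balanced in the sense of MXZL. Corollary 1 therefore shows that the maximin optimality they state for the hyper-cube cannot hold over all admissible sets. Their argument replaces a focal element by an invariant subset, which may have smaller probability. For large $s$ their conclusion is right in order of magnitude: the hyper-cube has the optimal radius up to a constant when $s\asymp p$ and $s\le p/2$.

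## 4 Sharp results for orthogonal designs

### 4.1 Sparse omissions

For $\gamma\in[1/2,1]$ and $1-\gamma<\vartheta<1$, define
$$r^*(\gamma,\vartheta)=\begin{cases}\big(\sqrt{2\gamma-1}-\sqrt{\gamma-\vartheta}\big)^2,&\vartheta\le(2\gamma+1)/4,\\ \vartheta-1/2,&(2\gamma+1)/4<\vartheta\le3/4,\\ \big(1-\sqrt{1-\vartheta}\big)^2,&\vartheta>3/4.\end{cases}$$

**Theorem 2.** *Let $p\to\infty$ along orthogonal designs, with $s\le p/2$ and $s+\sqrt p=p^{\gamma+o(1)}$. Let $v$ have $m=p^{1-\vartheta+o(1)}$ non-zero entries, each of size $\sqrt{2r\log p}$, where $1-\gamma<\vartheta<1$.*

*If $r>r^*(\gamma,\vartheta)$, then $\mathcal S_{\rm hc}$ has $\mathrm{pow}(v)\to1$. If $r<r^*(\gamma,\vartheta)$, then every sequence of methods has $\limsup\mathrm{pow}(v)\le\alpha$.*

*Proof.* See Appendix A.6. ∎

At $\gamma=1/2$ this is the Ingster–Donoho–Jin boundary. At $\gamma=1$ it is the Bonferroni boundary $(1-\sqrt{1-\vartheta})^2$. The first branch is the part caused by coherence.

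### 4.2 Beyond a single predictive random set

Put
$$F_0(y)=\cosh(\sqrt2\,y)-1,\qquad F_1(y)=F_0(y)+\sin^2(y/2).$$
For $0<s\le p/2$, let $y_i\in(0,1)$ solve $F_i(y_i)=s/k$.

**Theorem 3.** *Let $p\to\infty$ along orthogonal designs, with $p^{1/2+c}\le s\le p/2$ for a fixed $c>0$. Then:*

*(a) $\rho_{\rm set}^2\sim ky_0^2/\ell$, and $\mathcal S_{\rm hc}$ attains this;*

*(b) $\rho_{\rm all}^2\le(1+o(1))\,ky_1^2/\ell$;*

*(c) if also $\log s\sim\log p$, then $\rho_{\rm all}^2\sim ky_1^2/\ell$.*

*Proof.* See Appendix A.7. ∎

The ratio $y_1/y_0$ is bounded away from one, so no single-set method is asymptotically minimax in this range. If $s=o(p)$ and $\log s\sim\log p$, then
$$\rho_{\rm set}^2\sim\frac s{\log p},\qquad\rho_{\rm all}^2\sim\frac45\cdot\frac s{\log p}.$$

The method behind (b) is itself a valid IM. Take $\lambda>1$ close to one, $\omega=\sqrt\ell/\lambda$ and $t=\lfloor\sqrt2\,\omega\rfloor$. Define
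$$\hat m=\frac12\sum_{j=1}^p\{1-e^{\omega^2/2}\cos(\omega T_j)\},\qquad W_J=\frac{N_t(T^J)}{q(t)}+\hat m-p,\tag{2}$$
except that $W_J=\infty$ if $\|T^J\|_\infty>3\sqrt{\log p}$. Give the full model plausibility one. For other $J$, put
$$\mathsf{pl}_Y(C_J)=G(W_J),\qquad G(w)=\sup_{\theta,\sigma}\mathsf P_{\theta,\sigma}\{W_{\operatorname{supp}\theta}\ge w\}.$$
This increases with $J$ and is valid in finite samples. It is the possibility measure with contour $\theta\mapsto\mathsf{pl}_Y(C_{\operatorname{supp}\theta})$.

The statistic $\hat m$ estimates a lower bound on the number of signals from the empirical characteristic function, an idea of Jin (2008). It is then used to reduce the effective number of nulls, in the spirit of Storey (2002).

## 5 Discussion

For regular designs, Theorem 1 limits any further gain over $\mathcal S_{\rm hc}$ to a constant factor. For orthogonal designs with $s\le p/2$, no first-order gain is possible against the sparse omissions of Theorem 2. Against arbitrary omissions, Theorem 3 identifies the gain exactly when $\log s\sim\log p$.

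Several questions remain. For $s=p^\gamma$ with $1/2<\gamma<1$, we have the order of $\rho_{\rm all}$ and an upper bound on its constant, but not the constant itself. The lower bounds use unfavorable included coefficients, so they leave room for methods that adapt to $\theta_J$. Ill-conditioned designs and the case $p>n$ are not covered. Finally, the constants in Theorem 1 are not optimized, and we make no claim about the size of the gains at moderate $p$.

## Appendix A. Proofs

Throughout, $p$ is large and $C$ denotes a constant that may change from line to line. The function $\psi$ is a power series in $x^2$ with non-negative coefficients and no constant term. Hence $\psi(cx)\le c^2\psi(x)$ for $0\le c\le1$. The same holds for $F_0$, $F_1$ and $\cosh(x)-1$. We also use $b\le2p$, $be^{-\ell/2}\le\sqrt p$ and $e^\ell\le2eb$.

### A.1 Tools for the lower bounds

Fix $\sigma=\sqrt\Lambda$. Then $\hat\theta$ is distributed as $x\sim\mathsf N_p(\theta,I)$ plus independent $\mathsf N_p(0,\Lambda L-I)$ noise, and $\hat\sigma$ is independent with a law free of $\theta$. So every method induces a randomized method based on $x$, with $v$ replaced by $\sqrt\Lambda\,v$. For orthogonal designs we take $\sigma=1$ instead, and a single-set decision about $C_J$ then depends on $x$ only through $x_{J^c}$. All lower bounds are proved in this sequence model.

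Let $\varphi$ be the standard normal density, and let $\|\cdot\|$ be the norm of $L^2(\varphi)$. For a finite signed measure $\eta$, write $[\eta]=(\varphi*\eta)/\varphi$, and let $|\eta_+|$ be the mass of its positive part. Define
$$\mathfrak m_j=\tfrac12(\delta_{v_j}+\delta_{-v_j})-\delta_0,\qquad\mathfrak m=\sum_j\mathfrak m_j,\qquad D_0=\sum_j\|[\mathfrak m_j]\|^2 .$$
Then $[\mathfrak m_j](x)=e^{-v_j^2/2}\cosh(v_jx)-1$ and
$$\|[\mathfrak m_j]\|^2=\cosh(v_j^2)-1\le\min(1,v_j^4)\,e^{v_j^2}.$$
For $0<w<1$, the measure $\zeta_w=\mathsf N(0,w)-\delta_0$ satisfies
$$1+[\zeta_w](x)=(1+w)^{-1/2}e^{wx^2/(2+2w)},\qquad\|[\zeta_w]\|^2=(1-w^2)^{-1/2}-1.$$

The first lemma is a variant of the permanent bound of Han and Niles-Weed (2024), and the proof follows their approach.

**Lemma 1.** *Let $\varphi(1+g_i)$, $i\le N$, be densities with $\tau=N^{-1}\sum\|g_i\|^2<1$. Let $Q$ be the law of a uniformly random permutation of independent draws, one from each. Then*
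$$1+\chi^2(Q,\varphi^{\otimes N})\le\frac1{1-\tau}\exp\Big\{\frac{\|\sum g_i\|^2}{N(1-\tau)}\Big\}.$$

*Proof.* The left side equals $\operatorname{per}(M)/N!$, where $M_{ij}=1+\langle g_i,g_j\rangle$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M/N$. Testing on the constant vector gives $\lambda_1\ge1$, and the trace then gives $\sum_{i\ge2}\lambda_i\le\tau$.

Let $\xi$ be a circular complex Gaussian vector with covariance $M$. Wick's formula and the AM–GM inequality give
$$\operatorname{per}M=\mathsf E\prod_i|\xi_i|^2\le\mathsf E\Big(\frac1N\sum_i|\xi_i|^2\Big)^N=N!\sum_{n_1+\dots+n_N=N}\prod_i\lambda_i^{n_i}.$$
The last sum is at most $\lambda_1^N\prod_{i\ge2}(1-\lambda_i)^{-1}\le\lambda_1^N/(1-\tau)$.

Finally, $\lambda_1$ is the maximum of $N^{-1}\sum(z+\langle g_i,f\rangle)^2$ over $z^2+\|f\|^2=1$. With $\bar g=N^{-1}\sum g_i$, this expression is at most
$$z^2+2|z|\|\bar g\|\|f\|+\tau\|f\|^2\le1+\|\bar g\|^2/(1-\tau).\qquad∎$$

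The next lemma makes Section 1.2 precise.

**Lemma 2.** *There is $\delta=\delta(\varepsilon)>0$ such that the following hold for large $p$.*

*(a) If $\|[\mathfrak m]\|^2+D_0\le\delta p$, then every method has $\mathrm{pow}(v)\le\alpha+\varepsilon$.*

*(b) Let $0<a<s$ with $k+a\ge p/2$. Suppose that $g$ satisfies $\int g\varphi=0$, $g\ge-a$ and*
$$D:=\|g+[\mathfrak m]\|^2+\|g\|^2/a+D_0\le\delta p.$$
*Then every single-set method has $\mathrm{pow}(v)\le\alpha+\varepsilon$.*

*(c) In the setting of (b), suppose that a signed measure $\eta$ of total mass zero satisfies*
$$a':=s-a-|\eta_+|>0,\qquad\int(\varphi*\eta-\varphi g)^2(1+x^2)\,dx\le\delta a'.$$
*Then every method has $\mathrm{pow}(v)\le\alpha+\varepsilon$.*

*Proof.* Draw $J$ uniformly among sets of size $s$, and let $\theta_{J^c}$ be a uniformly random signed permutation of $v$. We bound the average probability of refuting $C_J$, which is at least $\mathrm{pow}(v)$.

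For (a), take $\theta_J=0$. By Lemma 1, the law of $x$ is within $\varepsilon$ in total variation of its law at $\theta=0$. At $\theta=0$, anything at all is refuted with probability at most $\alpha$.

For (b) and (c), note that $f_0=\varphi(1+g/a)$ is a density. Given a probability measure $H'$, consider the *auxiliary experiment* in which the coordinates of $x_J$ are drawn independently from
$$f=\frac as f_0+\Big(1-\frac as\Big)\varphi*H'.$$
Let $J'\subseteq J$ index the draws from the second component. Then $B=s-|J'|$ is binomial with mean $a$ and variance at most $a$.

Given $J'$, the $N=k+B$ coordinates outside $J'$ are independent of $x_{J'}$. They form a permutation mixture as in Lemma 1, whose functions $g_i$ are the $[\mathfrak m_j]$ together with $B$ copies of $g/a$. Both $\|\sum g_i\|^2$ and $\sum\|g_i\|^2$ have expectation at most $D$. By the Markov and Chebyshev inequalities, outside an event of probability $2\sqrt\delta+16/p$, both are at most $\sqrt\delta\,p$ and $N\ge p/4$.

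For small $\delta$, Lemma 1 therefore puts the law of $(x,J')$ within $\varepsilon/2$ of its law in the following *null experiment*. The set $J'$ has the same distribution, the coordinates of $\theta_{J'}$ are independent draws from $H'$, and $\theta$ is zero elsewhere. In the null experiment every $C_I$ with $I\supseteq J'$ is true, so by (1) some such $C_I$ is refuted with probability at most $\alpha$. Since $J\supseteq J'$, the auxiliary experiment refutes $C_J$ with probability at most $\alpha+\varepsilon/2$.

This proves (b), because there the law of $x_J$ does not affect the decision about $C_J$.

For (c), let $\Pi$ be the standard Cauchy law and set
$$H=\frac{a\delta_0+\eta_++a'\Pi}s,\qquad H'=\frac{\eta_-+a'\Pi}{s-a}.$$
Both are probability measures, and $s(\varphi*H-f)=\varphi*\eta-\varphi g$. Also $s\,\varphi*H(x)\ge a'/\{C(1+x^2)\}$. Hence $\chi^2(f,\varphi*H)\le C\delta/s$. For small $\delta$, drawing $\theta_J$ from $H^{\otimes s}$ thus gives an experiment within $\varepsilon/2$ of the auxiliary one. ∎

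### A.2 Proof of Theorem 1(a)

Let $\|v\|_\psi\le c$ with $c$ small. The constants $C$ in this proof are absolute. We have $\psi(x)\ge\ell x^2/2$ and $\psi(x)\ge e^{x^2}-1\ge x^2e^{x^2/2}$. Hence
$$\ell\|v\|_2^2\le2c^2b,\qquad\sum_jv_j^2e^{6v_j^2}\le c^2b.\tag{3}$$
It follows that $\|[\mathfrak m]\|\le c^2b$ and $D_0\le c^2b$. If $s\le\sqrt p$, Lemma 2(a) applies. So assume $s>\sqrt p$, which gives $b\le2s$.

*Step 1: smoothing $\mathfrak m$.* We replace $\mathfrak m$ by a measure of small total variation that agrees with it at low frequencies. Constructions of this kind appear in Cai and Jin (2010). Let $\Gamma_0$ have a smooth even Fourier transform $\hat\Gamma_0$ with $1_{[-1,1]}\le\hat\Gamma_0\le1_{[-2,2]}$. Put $\omega=\sqrt{6\ell}$ and $\Gamma(y)=\omega\Gamma_0(\omega y)e^{-2y^2}$. Then $\|\Gamma''\|_1\le C\omega^2$, so
$$\|\Gamma*\mathfrak m\|_1\le\tfrac12\|v\|_2^2\,\|\Gamma''\|_1\le Cc^2b.$$

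For $\Xi\sim\mathsf N(0,5)$, completing the square gives
$$\varphi(x-y)e^{-2y^2}=\varphi(0)e^{-2x^2/5}\,\mathsf Ee^{i\Xi(y-x/5)}.$$
Therefore $R=\varphi*\Gamma-\varphi$ satisfies
$$R(x)=\varphi(0)e^{-2x^2/5}\,\mathsf E\big[\cos(\Xi x/5)\{\hat\Gamma_0(\Xi/\omega)-1\}\big].$$
Only $|\Xi|>\omega$ contributes, so $|R''(x)|\le Ce^{-\omega^2/12}e^{-3x^2/8}$. Now use $\frac38(x-y)^2\ge x^2/3-3y^2$, Taylor's theorem and (3). The function $r=(R*\mathfrak m)/\varphi$ satisfies
$$|r(x)|\le Ce^{-\ell/2}e^{x^2/6}\sum_jv_j^2e^{3v_j^2}\le Cc^2\sqrt p\,e^{x^2/6}.\tag{4}$$

*Step 2: bounding $[\mathfrak m]$.* We have $[\mathfrak m](x)\le\sum_j\{\cosh(v_jx)-1\}$. For $|x|\le\omega$, this is at most $6c^2b$. For $|x|>\omega$, use $|v_jx|\le x^2/24+6v_j^2$ to get
$$\cosh(v_jx)-1\le Ce^{x^2/12}v_j^2e^{6v_j^2}\le Ce^{-\ell/2}e^{x^2/6}v_j^2e^{6v_j^2}.$$
So for all $x$,
$$[\mathfrak m](x)\le6c^2b+Cc^2\sqrt p\,e^{x^2/6}.\tag{5}$$

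*Step 3: applying Lemma 2.* Take
$$a=s/2,\qquad\eta=c\sqrt p\,\zeta_{1/2}-\Gamma*\mathfrak m,\qquad g=[\eta]=c\sqrt p\,[\zeta_{1/2}]-[\mathfrak m]-r.$$
Recall that $1+[\zeta_{1/2}]=\sqrt{2/3}\,e^{x^2/6}$. For small $c$, (4) and (5) give $g\ge-6c^2b-c\sqrt p\ge-a$. Also $|\eta_+|\le Cc^2b+c\sqrt p<s/2$. Finally $\|g+[\mathfrak m]\|\le Cc\sqrt p$ and $\|g\|\le Ccs$, so $D\le Cc^2p$. Lemma 2(c) applies, with its integral equal to zero. ∎

### A.3 Tools for the upper bounds

For a regular design and square-integrable $f_j$,
$$\operatorname{Var}\sum_jf_j(Z_j)\le\Lambda\sum_j\operatorname{Var}f_j(Z_j).\tag{6}$$
This standard bound follows from the Hermite expansion, because Schur's product theorem gives $L^{\circ d}\preceq\Lambda I$ for every entrywise power $d\ge1$.

Define
$$d_t(x)=\mathsf P\{|\mathsf N(x,1)|>t\}-q(t)=2\varphi(t)\int_0^{|x|}e^{-y^2/2}\sinh(ty)\,dy,$$
and put $\Delta_t=\sum_jd_t(v_j)$. We have $q(t)\le2\varphi(t)/t$, and $e^{-y^2/2}\sinh(ty)\ge\sinh(ty/2)$ for $0\le y\le t$. For $t\ge1$ it follows that
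$$d_t(x)\ge q(t)e^{-x^2/2}\{\cosh(tx)-1\}\quad\text{for all }x,\tag{7}$$
$$d_t(x)\ge2q(t)\{\cosh(tx/2)-1\}\quad\text{for }|x|\le t,\tag{8}$$
$$d_t(x)\ge1/2-q(1)>1/6\quad\text{for }|x|\ge t.\tag{9}$$

Since $\mathsf E(V-1)^2\le2/\nu$, we can choose $\kappa=C/\sqrt p$ with $\mathsf P(|V-1|>\kappa)\le\min(\alpha,\varepsilon)/2$. Write $t'=(1+\kappa)t$. For $1\le t\le3\sqrt{\log p}$, the normal hazard rate gives $q((1\pm\kappa)t)/q(t)=1+O(\kappa t^2)$. In particular,
$$p\,|q((1\pm\kappa)t)-q(t)|\le C\sqrt{pq(t)}.\tag{10}$$

**Lemma 3.** *There is $A=A(\alpha,\varepsilon,\Lambda)$ such that, for regular designs and large $p$, the set $\mathcal S_{\rm hc}$ has $\mathrm{pow}(v)\ge1-\varepsilon$ in either of two cases:*

*(i) $\|v\|_\infty\ge5\sqrt{\log p}$;*

*(ii) some integer $1\le t\le3\sqrt{\log p}$ satisfies*
$$\Delta_{t'}\ge sq(t')+A\{t\sqrt{pq(t)}+1\}.\tag{11}$$

*Proof.* If $V\ge1-\kappa$, then $N_t(U)\le N_{(1-\kappa)t}(Z)$. With probability $1-o(1)$, the latter vanishes for all $t>3\sqrt{\log p}$. For smaller $t$, use (6), (10) and Chebyshev's inequality, and sum the resulting bounds over $t$ using $\sum t^{-2}<\infty$. This gives a constant $A_1$ with $\mathsf P\{h(U)>A_1\}\le\alpha$. So $C_J$ is refuted whenever $h(T^J)>A_1$.

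In case (i), take $t=\lfloor3\sqrt{\log p}\rfloor$. With probability at least $1-\varepsilon$ we have $N_t(T^J)\ge1$. This suffices, because $t^2pq(t)\to0$.

In case (ii), on $\{V\le1+\kappa\}$ we have $N_t(T^J)\ge N$, where $N=\#\{j\notin J:|\theta_j/\sigma+Z_j|>t'\}$. Put $R=t\sqrt{pq(t)}+1$. Then $\mathsf EN=kq(t')+\Delta_{t'}\ge pq(t')+AR$, and $\operatorname{Var}N\le\Lambda\mathsf EN$ by (6). The map $z\mapsto z-C\sqrt z$ increases for large $z$. So Chebyshev's inequality and (10) give, with probability at least $1-\varepsilon/2$,
$$N\ge pq(t)+(A-C-C\sqrt A)R.$$
For large $A$ this implies $h(T^J)>A_1$. ∎

### A.4 Proof of Theorem 1(b)

Suppose that neither case of Lemma 3 holds. We show that $\|v\|_\psi\le C$.

*Small entries.* Take $t_0=\lfloor\sqrt\ell\rfloor\ge\sqrt\ell/2$. Since $1/q(t)\le Ct^{-2}e^{t^2}$, the failure of (11) gives
$$\Delta_{t_0'}/q(t_0')\le s+C(\sqrt p\,e^{\ell/2}+e^\ell)\le Cb.$$
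By (8), $\sum_{|v_j|\le t_0'}\{\cosh(\sqrt\ell\,v_j/4)-1\}\le Cb$.

For $|x|\le2\sqrt\ell$ and $z=\sqrt\ell\,|x|$, we have $x^2\le2\min(z^2,z)\le5\log\cosh z$. Hence $1+\psi(x)\le\cosh^6z\le\cosh(6z)$. It follows that $\sum_{|v_j|\le t_0'}\psi(v_j/600)\le Cb$.

*Large entries.* Let $1\le t\le3\sqrt{\log p}$ be an integer, so that $be^{-t^2/18}\ge1$. By (9) and the failure of (11),
$$\#\{j:|v_j|\ge t'\}\le Cbe^{-t^2/18}.$$
For each $x\in[t_0',5\sqrt{\log p}]$ there is such an integer with $t'\le x\le3t$. Since $\|v\|_\infty<5\sqrt{\log p}$, we get $\#\{j:|v_j|\ge x\}\le Cbe^{-x^2/162}$ for all $x\ge t_0'$. For $|x|\ge\sqrt\ell/2$ we have $\psi(x/600)\le e^{x^2/200}$. Summing gives $\sum_{|v_j|>t_0'}\psi(v_j/600)\le Cb$.

Together these bounds give $\sum_j\psi(v_j/600)\le Cb$, and hence $\|v\|_\psi\le C$. ∎

### A.5 Proof of Corollary 1

For every $v$, we have $\|v\|_\psi^2\ge\ell\|v\|_2^2/(2b)$. If $v$ has equal entries and $\|v\|_2^2=b/\ell$, then $\ell v_j^2=b/k\le3$, so $\|v\|_\psi\le C$. Theorem 1 now gives the first claim, since $\ell\asymp\log(e+s^2/p)$.

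*Lower bound for the hyper-cube.* Let $k_0=\lceil p/2\rceil$, and let $\mu$ be a small constant multiple of $1/\sqrt{\log p}$. Consider a uniformly random set of $k_0$ omitted coordinates, with entries $\pm\mu$ and random signs. The proof of Theorem 1(a) shows that the average refutation probability is at most $\alpha+\varepsilon$.

A uniformly random set of size $k\ge k_0$ is the union of two uniformly distributed sets of size $k_0$. The hyper-cube refutes only if the largest $|T_j|$ in one of these two sets reaches its critical value. So its power is at most $2(\alpha+\varepsilon)<1-\varepsilon$, and $\rho_{\rm cube}^2\ge k\mu^2$.

*Upper bound for the hyper-cube.* Let $pq(t)=\alpha/2$ and $t_1=t(1+\kappa)/(1-\kappa)$. The critical value is at most $t/(1-\kappa)$, and $q(t_1)\asymp1/p$. An entry above $5\sqrt{\log p}$ is detected by itself. Otherwise, (8) and (9) show that $\#\{j\notin J:|\theta_j/\sigma+Z_j|>t_1\}$ has mean at least $\|v\|_2^2\log p/(Cp)$. By (6) and Chebyshev's inequality, this count is positive with probability at least $1-\varepsilon/2$ once $\|v\|_2^2\ge C'p/\log p$. When it is positive and $V\le1+\kappa$, the hyper-cube refutes. ∎

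### A.6 Proof of Theorem 2

Put $z=\sqrt r$, $\mu=z\sqrt{2\log p}$ and $\xi_0=\sqrt{2\gamma-1}$. The lemmas hold for every fixed $\varepsilon$, so it suffices to verify their conditions.

*Upper bound.* On the three branches take $\xi=\xi_0$, $\xi=2\sqrt{r^*}$ and $\xi=1$, respectively. In each case $\xi_0\le\xi\le1$, $\sqrt{r^*}<\xi$ and
$$1-\vartheta-(\xi-\sqrt{r^*})^2=(1-\xi^2)/2.$$
With $t=\lfloor\xi\sqrt{2\log p}\rfloor$, the right side of (11) is $p^{(1-\xi^2)/2+o(1)}$. The left side is $p^{1-\vartheta-(\xi-z)_+^2+o(1)}$, which is larger when $r>r^*$.

*A positivity bound.* The following is also used in A.7. Let
$$m_0=\sqrt p/\log p,\qquad w=1-1/\log p,\qquad\zeta=m_0\zeta_w.$$
Then $|\zeta_+|=m_0$ and $\|[\zeta]\|^2=o(p)$. Suppose that $t_0\asymp\sqrt{\log p}$ and that, for some fixed $c'>0$,
$$[\mathfrak m](x)\le Me^{\tau(|x|-t_0)_+},\qquad M\le p^{1/2-c'}e^{t_0^2/4},\qquad\tau\le(1/2-c')t_0.\tag{12}$$
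The function $m_0+[\zeta]$ is positive and even. At $t_0$ it equals $p^{1/2+o(1)}e^{t_0^2/4}\ge M$. Beyond $t_0$, its logarithmic derivative is at least $(1/2-o(1))t_0\ge\tau$. So it dominates $[\mathfrak m]$ on $|x|\ge t_0$, and
$$g:=[\zeta-\mathfrak m]\ge-M-m_0.\tag{13}$$

*Lower bound, first branch.* Here $\gamma>1/2$ and $z<\sqrt{r^*}\le\xi_0/2$. The number $\iota=(\xi_0-z)^2-(\gamma-\vartheta)$ is positive. Condition (12) holds with $t_0=\xi_0\sqrt{2\log p}$, $\tau=\mu$ and
$$M=me^{\mu t_0-\mu^2/2}=p^{\gamma-\iota+o(1)}=o(s).$$
Take $a=s/2$ and $\eta=\zeta-\mathfrak m$. By (13), $g=[\eta]\ge-a$. Also $|\eta_+|\le m+m_0=o(s)$, because $1-\vartheta<\gamma$. Since $\mu\le t_0/2$, both $\|[\mathfrak m]\|$ and $D_0$ are at most $me^{\mu^2}\le M$. Hence $D=o(p)$, and Lemma 2(c) applies.

*Lower bound, other branches.* These are the classical bounds for $\theta_J=0$, and we include the short argument. If $r<\vartheta-1/2$, then $m^2e^{\mu^2}=o(p)$ and Lemma 2(a) applies.

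There remains the case $1/2\le z<1-\sqrt{1-\vartheta}$. Condition each of the $m$ signal densities on $|x|\le\sqrt{2\log p}$. This changes the joint law by at most $p^{1-\vartheta-(1-z)^2+o(1)}=o(1)$ in total variation. The conditioned densities $\varphi(1+g_j)$ satisfy
$$\|g_j\|^2\le2e^{\mu^2}\,\mathsf P\{\mathsf N(2\mu,1)\le\sqrt{2\log p}\}\le2p^{1-2(1-z)^2}.$$
So $m^2\|g_j\|^2=o(p)$. Lemma 1 then completes the argument as in Lemma 2(a). ∎

### A.7 Proof of Theorem 3

Here $\ell\asymp\log p$ and $\sqrt p\,e^{\ell/2}\asymp s$. Fix $\lambda\in(1,2)$. We prove each bound up to a factor $\lambda^4$ and then let $\lambda\downarrow1$.

*Lower bound in (a).* For $i\in\{0,1\}$, put $y=y_i/\lambda$ and $\omega=\lambda\sqrt\ell$. Let every entry of $v$ equal $\mu=y/\omega$. Then
$$\|v\|_2^2=ky_i^2/(\lambda^4\ell),\qquad kF_i(y)\le s/\lambda^2.$$
We have $[\mathfrak m](x)\le k\{\cosh(\mu x)-1\}$. For $x\ge1$, this bound has logarithmic derivative at most $\mu+2/x\le3$. So (12) holds with $t_0=\sqrt2\,\omega$, $M=kF_0(y)$ and $\tau=3$.

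Take $g$ from (13) and $a=kF_0(y)+m_0\asymp s$. Since $\|[\mathfrak m]\|=O(s/\ell)$ and $D_0=O(k\mu^4)$, we have $D=o(p)$. Also $a<s$. With $i=0$, Lemma 2(b) gives the lower bound in (a).

*Lower bound in (c).* Continue with $i=1$. We extend $1-\cos(\mu\xi)$ periodically from $[-\omega,\omega]$, a device from the classical proof of Bernstein's inequality. The extension is $P(\xi)=\sum_{n\in\mathbb Z}c_ne^{i\pi n\xi/\omega}$, where
$$c_0=1-\frac{\sin y}y,\qquad c_n=(-1)^n\frac{y\sin y}{\pi^2n^2-y^2}\quad(n\ne0).$$
The signs alternate, so $\sum c_n=P(0)=0$ and $\sum|c_n|=P(\omega)=1-\cos y$. Hence the positive coefficients sum to $\sin^2(y/2)$.

Take $\eta=\zeta+k\sum_nc_n\delta_{\pi n/\omega}$. It has total mass zero, and
$$a'\ge s-kF_1(y)-2m_0\ge(1-\lambda^{-2}-o(1))s.$$
The Fourier transform of $\varphi*\eta-\varphi g$ is $ke^{-\xi^2/2}\{P(\xi)-1+\cos(\mu\xi)\}$. The factor in braces vanishes on $[-\omega,\omega]$, is bounded by $2$, and is $2$-Lipschitz. Since now $\ell\sim\log p$, Plancherel's theorem gives
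$$\int(\varphi*\eta-\varphi g)^2(1+x^2)\,dx\le Cp^2\int_\omega^\infty\xi^2e^{-\xi^2}d\xi=p^{2-\lambda^2+o(1)}=o(s).$$
Lemma 2(c) applies.

*A convexity bound.* For the upper bounds, take $\omega=\sqrt\ell/\lambda$ and $t=\lfloor\sqrt2\,\omega\rfloor$, as in (2). Then
$$t\sqrt{p/q(t)}+1/q(t)+\sqrt p\,e^{\omega^2/2}=o(s).\tag{14}$$
Suppose that $\|v\|_\infty\le5\sqrt{\log p}$ and $\|v\|_2^2\ge\lambda^4ky_i^2/\ell$. We claim that, for any $t_1\sim\sqrt2\,\omega$ and $\omega_1\sim\omega$, uniformly in $v$,
$$\sum_j\Big\{\frac{d_{t_1}(v_j)}{q(t_1)}+1_{\{i=1\}}\sin^2\frac{\omega_1v_j}2\Big\}\ge(\lambda^2-o(1))s.\tag{15}$$

The function $z\mapsto F_i(\sqrt z)$ is convex. Let $\tilde F$ be the positive part of its tangent line at $\lambda^2y_i^2$. Then $\tilde F$ is convex and non-decreasing, and $\tilde F(z)\le\min\{F_i(\sqrt z),Cz\}$.

Fix a large constant $y^\dagger$. If $|\omega v_j|\le y^\dagger$, then (7) shows that the $j$th summand is at least $(1-o(1))F_i(\omega v_j)$. If $|\omega v_j|>y^\dagger$, then (8) and (9) show that it is at least $C\omega^2v_j^2$. In both cases it is at least $(1-o(1))\tilde F(\omega^2v_j^2)$. By Jensen's inequality,
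$$\sum_j\tilde F(\omega^2v_j^2)\ge k\tilde F(\omega^2\|v\|_2^2/k)\ge kF_i(\lambda y_i)\ge\lambda^2s.$$
This proves (15).

*Upper bound in (a).* With $i=0$ and $t_1=t'$, (14) and (15) imply (11). Vectors with a larger maximal entry fall under case (i) of Lemma 3.

*Proof of (b).* Condition on $V$. With probability tending to one, $|V-1|\le p^{-1/2}\log p$. In that case $e^{\omega^2(1-V^{-2})/2}$ and $q(tV)/q(t)$ are both $1+O(p^{-1/2}\log^2p)$. The $T_j$ are conditionally independent, and
$$\mathsf E\{\cos(\omega T_j)\mid V\}=e^{-\omega^2/(2V^2)}\cos\{\omega\theta_j/(\sigma V)\}.$$
Write $\Sigma_J=\sum_{j\notin J}d_{tV}(\theta_j/\sigma)/q(tV)$. The conditional variance of $\hat m$ is at most $pe^{\omega^2}$, and that of $N_t(T^J)/q(t)$ is at most $2(p+\Sigma_J)/q(t)$. By (14) and Chebyshev's inequality, uniformly in $(\theta,\sigma,J)$,
$$\frac{N_t(T^J)}{q(t)}+\hat m-p=-|J|+\Sigma_J+\sum_{j=1}^p\sin^2\frac{\omega\theta_j}{2\sigma V}+o_{\mathsf P}(s+\Sigma_J).\tag{16}$$

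If $J=\operatorname{supp}\theta$, then $\Sigma_J=0$ and the sum in (16) is at most $|J|$. Moreover, $W_J=\infty$ with probability $o(1)$. Hence $G(c's)\to0$ for every fixed $c'>0$.

Now let $|J|=s$, and let $\theta_{J^c}/\sigma$ be a signed permutation of $v$, with $\|v\|_2^2\ge\lambda^4ky_1^2/\ell$. If $\|v\|_\infty>5\sqrt{\log p}$, then $W_J=\infty$ with probability tending to one. Otherwise, drop the non-negative terms with $j\in J$ from the sum in (16). Then apply (15) with $i=1$, $t_1=tV$ and $\omega_1=\omega/V$. This gives
$$W_J\ge(\lambda^2-1-o_{\mathsf P}(1))s.$$
In both cases $C_J$ is refuted with probability tending to one, uniformly. This proves (b), and together with the lower bound above it proves (c). ∎

## References

Arias-Castro, E., Candès, E. J., and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.*, 39:2533–2556.

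Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38:100–145.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47:93–126.

Dobriban, E. (2020). Fast closed testing for exchangeable local tests. *Biometrika*, 107:761–768.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994.

Gabriel, K. R. (1969). Simultaneous test procedures—some theory of multiple comparisons. *Ann. Math. Statist.*, 40:224–250.

Goeman, J. J., Hemerik, J., and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.*, 49:1218–1238.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

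Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6:47–69.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. Ser. B*, 70:461–493.

Kock, A. B. and Preinerstorfer, D. (2021). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.

Marcus, R., Peritz, E., and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika*, 63:655–660.

Martin, R. and Liu, C. (2013). Inferential models: A framework for prior-free posterior probabilistic inference. *J. Amer. Statist. Assoc.*, 108:301–313.

Martin, R., Xu, H., Zhang, Z., and Liu, C. (2014). Valid uncertainty quantification about the model in a linear regression setting. arXiv:1412.5139.

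Raner, M. (2026). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. Ser. B*, 64:479–498.

Tian, J., Chen, X., Katsevich, E., Goeman, J., and Ramdas, A. (2021). Large-scale simultaneous inference under dependence. arXiv:2102.11253.

Zheng, C., Ferrari, D., and Yang, Y. (2019). Model selection confidence sets by likelihood ratio testing. *Statist. Sinica*, 29:827–851.
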